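# A short proof of the error estimates for a gradient projection method in stochastic optimal control with expected integral state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Liu proposed a gradient projection method for stochastic optimal control with a constraint on the time integral of the expected state. Their main result concerns scalar problems with deterministic controls, affine drift and a Lipschitz, strongly monotone cost gradient. It bounds the limiting errors of the control and the multiplier by $C(\Delta t+\varepsilon_N)$, where $\varepsilon_N$ is the error of the computed gradient. We give a short, self-contained proof. The feasible set is a half-space, and discretization moves its normal vector by $O(\Delta t)$, so a single recursion controls both errors. The proof removes two regularity hypotheses, allows larger step sizes and gives a bound at every iteration. As a complement, we estimate the gradient error for smooth data and bounded controls in terms of regression errors. The sampling part of that estimate requires samples independent of the control.

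**Keywords:** stochastic optimal control, integral state constraint, gradient projection method, error estimate.

## 1 Introduction

This paper concerns the error analysis of a numerical method for a state-constrained stochastic optimal control problem (SOCP). Fix $T>0$ and a scalar Brownian motion $W$ with natural filtration $\{\mathcal F_t\}$. A deterministic control $u\in L^2:=L^2([0,T];\mathbb R)$ determines the state through

$$dy_t=b(t,y_t,u(t))\,dt+\sigma(y_t,u(t))\,dW_t,\qquad y_0=y^0\in\mathbb R, \tag{1.1}$$

where $b(t,y,u)=b_y(t)y+b_u(t)u+m(t)$. The problem is to minimize

$$J(u):=\mathbb E\Big[\int_0^T\big(h(y_t)+j(u(t))\big)dt+k(y_T)\Big] \tag{1.2}$$

over the feasible set

$$U(\delta):=\{u\in L^2: G(u)\le0\},\qquad G(u):=\int_0^T\mathbb E[y_t]\,dt-\delta. \tag{1.3}$$

Gradient projection methods for SOCPs were developed by Du, Shi and Liu [4] and by Gong, Liu, Tang, Zhao and Zhou [7], who proved first order convergence under control constraints. The gradient is obtained from a backward stochastic differential equation (BSDE). This equation can be discretized by the Euler method [2, 5] and then solved by the least squares Monte Carlo (LSMC) method [1, 6, 9].

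For the state constraint (1.3), Wang and Liu [12] constructed the projection by means of an explicit multiplier. A stochastic parabolic counterpart is studied in [13]. The main result of [12], stated there as Theorems 4.2 and 4.3, is

$$\limsup_{i\to\infty}\big(\|u^{i+1}-u^*\|+|\mu^i-\mu^*|\big)\le C(\Delta t+\varepsilon_N). \tag{1.4}$$

Here $(u^*,\mu^*)$ are the optimal control and multiplier, $(u^i,\mu^i)$ are the iterates, and $\varepsilon_N$ is the largest gradient error along the iteration. The result is proved in the scalar setting above, with $J'$ Lipschitz and strongly monotone. The control estimate passes through the minimizer of a semi-discrete problem and a comparison of two auxiliary differential equations. The multiplier estimate is a separate argument, which passes through a second, undiscretized iteration.

We prove (1.4) without these intermediate objects. Each new control and multiplier is a Lipschitz function of two things: the gradient step, and the normal vector of a half-space. The optimal pair is the value of the same function at the exact gradient step and the exact normal. Both estimates therefore follow from the triangle inequality (Theorem 4.1). The Lipschitz continuity in time of $u^*$ and $J'(u^*)$, assumed in [12], is not needed. For small $\Delta t$, a perturbation argument also covers the approximate projection used in the implementation (Theorem 4.2).

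The tools are classical. The contraction estimate goes back to Lions and Stampacchia [10] and is also used in [7, 12]. Combining it with a perturbation of the projection at the solution follows the sensitivity analysis of Dafermos [3]. The function $\psi$ below and the multiplier formula are taken from [12].

We also give a direct estimate of the gradient error for smooth data and bounded controls. It is not needed for (1.4). It replaces the two imported BSDE results behind [12, Theorem 4.7] by one stability lemma, using ideas from [1, 2, 9, 11]. One sampling step in that theorem is not recovered when samples are reused; Remark 4.6 gives the details.

Section 2 identifies the feasible set and the optimality condition, and Section 3 discretizes the control. Section 4 presents the scheme, proves (1.4) and then treats the gradient error. Section 5 concludes.

## 2 Optimality condition system

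We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $x^+=\max\{x,0\}$. The constant $C$ may depend on the data and on the step size $\rho$. It does not depend on the discretization parameters, the iteration index or the samples.

**Assumption 2.1.**

1. The functions $b_y,b_u$ are Lipschitz, $|b_u|\ge c_b>0$, and $m$ is integrable. The function $\sigma$ is $C^1$ with bounded derivatives. The functions $h,j,k$ are $C^1$ with derivatives of at most linear growth.
2. $J$ is Fréchet differentiable, and there are $C_1,C_2>0$ such that, for all $u,v\in L^2$,
$$\|J'(u)-J'(v)\|\le C_1\|u-v\|,\qquad (J'(u)-J'(v),u-v)\ge C_2\|u-v\|^2.$$
3. $0<\rho<2C_2/C_1^2$, so that $\alpha:=(1-2C_2\rho+C_1^2\rho^2)^{1/2}<1$.

These conditions hold under the hypotheses of [12, Theorem 4.2], whose step size condition requires $\rho<2C_2/(1+2C_1^2)$.

Let $\psi$ solve $-\psi'=1+b_y\psi$ with $\psi(T)=0$, and set

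$$a:=b_u\psi,\qquad c:=\delta-\psi(0)y^0-\int_0^T\psi m\,dt,\qquad \gamma:=T^{-1/2}\Big|\int_0^Ta\,dt\Big|.$$

**Lemma 2.1.** *Under Assumption 2.1(1), $a$ is Lipschitz, $\gamma>0$, and $G(u)=(a,u)-c$.*

*Proof.* The function $\psi(t)=\int_t^T\exp\big(\int_t^sb_y\big)ds$ is $C^1$ and is positive on $[0,T)$. The function $b_u$ is Lipschitz and has constant sign. This gives the first two claims.

The mean $z(t)=\mathbb E[y_t]$ solves $z'=b_yz+b_uu+m$, so $(\psi z)'=-z+au+\psi m$. Integration gives

$$\int_0^Tz\,dt=\psi(0)y^0+(a,u)+\int_0^T\psi m\,dt, \tag{2.1}$$

which is the last claim. ∎

Thus $U(\delta)$ is a half-space with normal $a$. For any nonzero $\nu\in L^2$, define

$$\lambda_\nu(w):=\frac{((\nu,w)-c)^+}{\|\nu\|^2},\qquad \Pi_\nu w:=w-\lambda_\nu(w)\,\nu .$$

**Lemma 2.2.** *The map $\Pi_\nu$ is the projection of $L^2$ onto $\{v:(\nu,v)\le c\}$, and*

$$\|\Pi_\nu w-\Pi_\nu z\|\le\|w-z\|,\qquad |\lambda_\nu(w)-\lambda_\nu(z)|\le\|w-z\|/\|\nu\|. \tag{2.2}$$

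*For fixed $w$, both $\lambda_\nu(w)$ and $\Pi_\nu w$ are Lipschitz in $\nu$ on the set $\{\gamma\le\|\nu\|\le\|a\|\}$.*

*Proof.* The map $\Pi_\nu$ fixes the component orthogonal to $\nu$ and replaces the coordinate $s$ along $\nu/\|\nu\|$ by $\min\{s,c/\|\nu\|\}$. Hence it is the stated projection and is nonexpansive. The second bound in (2.2) follows from the Cauchy–Schwarz inequality.

On the given set, $\nu$, $((\nu,w)-c)^+$ and $\|\nu\|^{-2}$ are bounded Lipschitz functions of $\nu$. So are their products. ∎

The continuous, strongly convex functional $J$ has a unique minimizer $u^*$ on $U(\delta)$. It satisfies $(J'(u^*),v-u^*)\ge0$ for all $v\in U(\delta)$. Equivalently, $u^*$ is the projection of $w^*:=u^*-\rho J'(u^*)$ onto $U(\delta)$. We may therefore write

$$u^*=\Pi_aw^*,\qquad \rho\mu^*:=\lambda_a(w^*). \tag{2.3}$$

These identities give the optimality system

$$J'(u^*)+\mu^*a=0,\qquad \mu^*\ge0,\qquad \mu^*G(u^*)=0.$$

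Since $G'=a\neq0$, the first equation determines $\mu^*$. Hence $\mu^*$ is the Lagrange multiplier of [12, Theorem 2.2].

## 3 Projection and temporal discretization of the control

Let $\Delta t=T/N$, $t_n=n\Delta t$ and $I_n=[t_n,t_{n+1})$. Let $U_N\subset L^2$ consist of the functions that are constant on each $I_n$. For $u\in U_N$, we write $u_n$ for its value on $I_n$.

Let $a_N$ be the orthogonal projection of $a$ onto $U_N$, obtained by averaging over each $I_n$. Averaging preserves the integral, and $a$ is Lipschitz. Hence

$$\gamma\le\|a_N\|\le\|a\|,\qquad \|a_N-a\|\le C\Delta t. \tag{3.1}$$

For $v\in U_N$ we have $(a,v)=(a_N,v)$, so

$$U_N\cap U(\delta)=\{v\in U_N:(a_N,v)\le c\}.$$

Moreover, $\Pi_{a_N}$ maps $U_N$ into itself. The projection $\mathbb P_N$ onto $U_N\cap U(\delta)$ therefore satisfies

$$\mathbb P_Nw=\Pi_{a_N}w,\qquad w\in U_N. \tag{3.2}$$

The multiplier attached to this projection in [12, (3.18)] is $G(w)^+/(\rho\int_0^T\tilde\varphi\,dt)$, where

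$$\tilde\varphi'=b_y\tilde\varphi+b_ua_N,\qquad\tilde\varphi(0)=0. \tag{3.3}$$

Identity (2.1) with $y^0=0$, $m=0$ and $u=a_N$ gives $\int_0^T\tilde\varphi\,dt=\|a_N\|^2$. That multiplier is thus exactly $\lambda_{a_N}(w)/\rho$.

## 4 Fully discrete scheme and error estimates

### 4.1 Fully discrete scheme

Let $J_N':U_N\to U_N$ be any approximation of $J'$. The LSMC gradient of [12], recalled in Section 4.3, is one example. Starting from $u^0\in U_N$, the method computes

$$w^i=u^i-\rho J_N'(u^i),\qquad u^{i+1}=\mathbb P_Nw^i=\Pi_{a_N}w^i,\qquad \rho\mu^i=\lambda_{a_N}(w^i). \tag{4.1}$$

As in [12], we put

$$\varepsilon_N:=\sup_i\|J'(u^i)-J_N'(u^i)\|.$$

The update is also written in a second form in [12, (4.10)]. It uses the step function $\tilde a$ with values $b_u(t_n)\psi_n$, where

$$\psi_n=(1+\Delta t\,b_y(t_n))\psi_{n+1}+\Delta t,\qquad\psi_N=0. \tag{4.2}$$

The two forms need not coincide, so we treat both. With $w^i$ defined as before, the second form is

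$$u^{i+1}=w^i-\rho\mu^i\tilde a,\qquad \rho\mu^i=G_i^+/D. \tag{4.3}$$

We allow the following choices of $G_i$ and $D$.

**(A) Exact constraint.** Take $G_i=G(w^i)$, with either $D=\|a_N\|^2$ or $D=(a,\tilde a)$. The first choice gives the multiplier formula of Section 3. The second gives the multiplier that restores feasibility exactly along $\tilde a$. In this case set $s_N:=0$.

**(B) Algorithm 1 of [12].** The number $G_i+\delta$ is the trapezoidal sum of the sample means of the Euler scheme for (1.1) with control $w^i$. The number $D$ is the trapezoidal sum of the Euler scheme for (3.3). In this case we assume that $m$ is Lipschitz. Let $\mathcal T(v)$ be the trapezoidal sum of the exact means of the Euler scheme with control $v$, and define the sampling error

$$s_N:=\sup_i|G_i+\delta-\mathcal T(w^i)|.$$

### 4.2 Error estimates for the control and the multiplier

The estimates of this subsection hold for each realization of the samples.

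**Theorem 4.1.** *Under Assumption 2.1, the iterates (4.1) satisfy, for all $N\ge1$ and $i\ge0$,*

$$\|u^{i+1}-u^*\|+|\mu^i-\mu^*|\le C\big(\alpha^{i+1}\|u^0-u^*\|+\Delta t+\varepsilon_N\big).$$

*In particular, (1.4) holds.*

*Proof.* Put $e_i=\|u^i-u^*\|$ and $d_i=\|w^i-w^*\|$. Expanding the square and using Assumption 2.1(2) gives

$$\|u^i-u^*-\rho(J'(u^i)-J'(u^*))\|^2\le\alpha^2e_i^2.$$

Therefore

$$d_i\le\alpha e_i+\rho\varepsilon_N. \tag{4.4}$$

Now compare (4.1) with (2.3), first replacing $w^i$ by $w^*$ and then $a_N$ by $a$. Lemma 2.2 and (3.1) give

$$\begin{aligned}
e_{i+1}&\le d_i+\|\Pi_{a_N}w^*-\Pi_aw^*\|\le d_i+C\Delta t,\\
\rho|\mu^i-\mu^*|&\le d_i/\gamma+|\lambda_{a_N}(w^*)-\lambda_a(w^*)|\le d_i/\gamma+C\Delta t.
\end{aligned} \tag{4.5}$$

Thus $e_{i+1}\le\alpha e_i+C(\Delta t+\varepsilon_N)$. Summing the geometric series yields $e_i\le\alpha^ie_0+C(\Delta t+\varepsilon_N)$. Inserting this into (4.4) and (4.5) proves both estimates. ∎

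The map $\Pi_{a_N}$ acts on all of $L^2$, so the proof never approximates $w^*$ by a step function. This is why no time regularity of $u^*$ or $J'(u^*)$ is required.

**Theorem 4.2.** *Let Assumption 2.1 hold, with $m$ Lipschitz in case (B), and put $\beta=(1+\alpha)/2$. For sufficiently small $\Delta t$, the iterates (4.3) satisfy, for all $i\ge0$,*

$$\|u^{i+1}-u^*\|+|\mu^i-\mu^*|\le C\big(\beta^{i+1}\|u^0-u^*\|+\Delta t+\varepsilon_N+s_N\big).$$

*Proof.* **Step 1.** We show that

$$\|\tilde a-a\|+\big|D-\|a\|^2\big|\le C\Delta t,\qquad |G_i-G(w^i)|\le C\Delta t(1+\|w^i\|)+s_N. \tag{4.6}$$

Since $b_y$ and $\psi$ are Lipschitz, the values $\psi(t_n)$ satisfy (4.2) up to $O(\Delta t^2)$. The discrete Gronwall inequality gives $|\psi_n-\psi(t_n)|\le C\Delta t$, and hence $\|\tilde a-a\|\le C\Delta t$. Together with (3.1), this settles case (A).

In case (B), the Euler means for $v\in U_N$ satisfy

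$$z_{n+1}=(1+\Delta t\,b_y(t_n))z_n+\Delta t\,(b_u(t_n)v_n+m(t_n)),\qquad z_0=y^0, \tag{4.7}$$

so $|z_n|\le C(1+\|v\|)$. Multiplying by $\psi_{n+1}$, using (4.2) and summing gives

$$\mathcal T(v)=\psi_0y^0+\Delta t\sum_{n<N}\psi_{n+1}\big(b_u(t_n)v_n+m(t_n)\big)+\frac{\Delta t}2(z_N-z_0).$$

Comparison with (2.1) yields $|\mathcal T(v)-\delta-G(v)|\le C\Delta t(1+\|v\|)$. The same comparison with $y^0=0$, $m=0$ and $v=a_N$ yields $D=\|a_N\|^2+O(\Delta t)$. This proves (4.6).

**Step 2.** For small $\Delta t$ we have $D\ge\|a\|^2/2$. Also $|G(w^i)|\le C(1+\|w^i\|)$ and $\|w^i\|\le\|w^*\|+d_i$. So (4.6) implies

$$|\rho\mu^i-\lambda_a(w^i)|+\|u^{i+1}-\Pi_aw^i\|\le C(\Delta t\,d_i+\Delta t+s_N).$$

By (2.2) and (2.3), the bounds (4.5) are replaced by

$$e_{i+1}\le(1+C\Delta t)d_i+C(\Delta t+s_N),\qquad |\mu^i-\mu^*|\le C(d_i+\Delta t+s_N).$$

Take $\Delta t$ so small that $(1+C\Delta t)\alpha\le\beta$, and conclude with (4.4) as before. ∎

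The term $s_N$ does not appear in [12], whose analysis treats the constraint as evaluated exactly. It vanishes in case (A). It also vanishes in case (B) if the means are computed from (4.7).

### 4.3 Error estimate for the gradient

The proof of (1.4) is complete. We now estimate the gradient error of the LSMC method.

Fix $u\in U_N$ and write $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_{t_n}]$. The standard adjoint representation of the gradient [7] is

$$J'(u)(t)=\mathbb E\big[b_u(t)p_t+\sigma_u(y_t,u(t))q_t\big]+j'(u(t)), \tag{4.8}$$

where $(p,q)$ is the unique square-integrable solution of

$$-dp_t=\big(h'(y_t)+b_y(t)p_t+\sigma_y(y_t,u(t))q_t\big)dt-q_t\,dW_t,\qquad p_T=k'(y_T).$$

The Euler scheme and its interpolation are defined by $Y_0=y^0$, $Y_{n+1}=\bar Y_{t_{n+1}}$ and

$$\bar Y_s=Y_n+b(t_n,Y_n,u_n)(s-t_n)+\sigma(Y_n,u_n)(W_s-W_{t_n}),\qquad s\in[t_n,t_{n+1}].$$

Put $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ and $f_n(p,q)=h'(Y_n)+b_y(t_n)p+\sigma_y(Y_n,u_n)q$. The backward scheme starts from $\hat p_N=k'(Y_N)$ and reads

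$$\hat q_n=\mathbb E_n[\Delta W_n\hat p_{n+1}/\Delta t],\qquad \hat p_n=\mathbb E_n[\hat p_{n+1}+\Delta t f_n(\hat p_{n+1},\hat q_n)]. \tag{4.9}$$

Let $\mathcal P_{1,n}$ and $\mathcal P_{0,n}$ be the orthogonal projections in $L^2(\Omega)$ onto the spans of two finite families of square-integrable functions of $Y_n$. Using them in place of the first and second $\mathbb E_n$ in (4.9) defines $Q_n^K(Y_n)$ and $P_n^K(Y_n)$. Using least squares fits on $L$ independent Euler paths instead defines the functions $Q_n^{K,L}$ and $P_n^{K,L}$.

Let $\pi_n$ be the law of $Y_n$, and let $\pi_n^L$ be the empirical measure of the $L$ paths at time $t_n$. We write $\pi(\phi)=\int\phi\,d\pi$. Set

$$\Gamma_n(y)=b_u(t_n)P_n^{K,L}(y)+\sigma_u(y,u_n)Q_n^{K,L}(y).$$

The computed gradient of [12] and its exactly averaged version are given on $I_n$ by

$$J_N'(u)=\pi_n^L(\Gamma_n)+j'(u_n),\qquad \mathbb J_N'(u)=\pi_n(\Gamma_n)+j'(u_n).$$

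With $\|\cdot\|_2$ the norm of $L^2(\Omega)$, the projection and simulation errors of the regression are measured by

$$\mathcal E=\sum_{n<N}\big(\|\hat p_n-\mathcal P_{0,n}\hat p_n\|_2^2+\Delta t\|\hat q_n-\mathcal P_{1,n}\hat q_n\|_2^2\big),\qquad S_n=|P_n^K-P_n^{K,L}|^2+|Q_n^K-Q_n^{K,L}|^2 .$$

Let $C^r_p$ denote the functions whose $y$-derivatives of orders $0,\dots,r$ are continuous and bounded by $C(1+|y|)^\kappa$, with $C$ and $\kappa$ uniform in any other parameters.

**Assumption 4.1.** The function $m$ is Lipschitz and $h,k\in C_p^5$. For a fixed $R>0$, we have $\sigma(\cdot,v)\in C_p^5$ and $\sigma_u(\cdot,v)\in C_p^3$ uniformly in $|v|\le R$.

This takes the place of the smoothness hypotheses of [12, Lemma 4.4]. It allows polynomial growth, and it makes the required smoothness of $\sigma_u$ explicit. For the rest of this subsection, Assumptions 2.1(1) and 4.1 hold, $|u|\le R$, and $C$ may depend on $R$.

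Let $\mathcal L=b\,\partial_y+\frac12\sigma^2\partial_y^2$ be the generator of (1.1). We use the classical regularity theorem for the Kolmogorov equation [8, Chapter 2, Sections 8–9]. If $2\le r\le5$, $\tau\le T$ and $\phi,\chi\in C_p^r$, then

$$v(s,y)=\mathbb E\Big[\phi(y_\tau)+\int_s^\tau\chi(y_t)\,dt\ \Big|\ y_s=y\Big] \tag{4.10}$$

belongs to $C_p^r$ uniformly in $s,\tau,u$. Its $y$-derivatives are jointly continuous, and $(\partial_s+\mathcal L)v=-\chi$ between grid points.

We write $O(\Delta t^\theta)$ for a random variable whose $L^\ell(\Omega)$ norm is at most $C_\ell\Delta t^\theta$ for every finite $\ell$. The usual moment bounds for the Euler scheme give $\bar Y_s=O(1)$. We call a function $\phi(s,y)$ on $[t_n,t_{n+1}]\times\mathbb R$ *regular* if $\phi\in C_p^2$ and

$$|\phi(s,y)-\phi(t_n,y)|\le C\Delta t(1+|y|)^\kappa.$$

On this interval the control is held at $u_n$, so $b$ and $\sigma^2$ are regular.

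**Lemma 4.3.** *If $\phi$ is regular and $s\in[t_n,t_{n+1}]$, then*

$$\mathbb E_n\phi(s,\bar Y_s)=\phi(t_n,Y_n)+O(\Delta t). \tag{4.11}$$

*If in addition $v\in C_p^3$ is a classical solution of $(\partial_t+\mathcal L)v=-\phi$ on $[t_n,s]$, then*

$$\mathbb E_nv(s,\bar Y_s)=v(t_n,Y_n)-(s-t_n)\phi(t_n,Y_n)+O(\Delta t^2). \tag{4.12}$$

*Proof.* The increment $\bar Y_s-Y_n$ is $O(\Delta t^{1/2})$ and has conditional mean $O(\Delta t)$. Taylor's formula gives (4.11).

By Itô's formula, the drift of $v(t,\bar Y_t)$ is

$$-\phi(t,\bar Y_t)+\big[b(t_n,Y_n)-b(t,\bar Y_t)\big]v_y(t,\bar Y_t)+\tfrac12\big[\sigma^2(Y_n)-\sigma^2(\bar Y_t)\big]v_{yy}(t,\bar Y_t).$$

Each bracket is $O(\Delta t^{1/2})$, and by (4.11) its conditional mean is $O(\Delta t)$. The factors $v_y$ and $v_{yy}$ differ by $O(\Delta t^{1/2})$ from their $\mathcal F_{t_n}$-measurable values at $(t,Y_n)$. Hence the drift has conditional mean $-\phi(t_n,Y_n)+O(\Delta t)$. Integration gives (4.12). ∎

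The next lemma is the usual energy estimate for discrete BSDEs (compare [1, 2, 9]). We state it so that it covers both truncation and projection errors.

**Lemma 4.4.** *Let $A_n,B_n$ be orthogonal projections of $L^2(\Omega)$ onto closed subspaces of $L^2(\mathcal F_{t_n})$. Let $X_n,Z_n,r_n,\xi_n,\zeta_n\in L^2(\mathcal F_{t_n})$ satisfy $X_N=0$, $A_n\xi_n=0$ and*

$$\begin{aligned}
Z_n&=B_n[\Delta W_nX_{n+1}/\Delta t]+\zeta_n,\\
X_n&=A_n\big[(1+\Delta t\,b_y(t_n))X_{n+1}+\Delta t(\sigma_y(Y_n,u_n)Z_n+r_n)\big]+\xi_n .
\end{aligned}$$

*Then, for sufficiently small $\Delta t$,*

$$\max_n\|X_n\|_2^2+\Delta t\sum_{n<N}\|Z_n\|_2^2\le C\sum_{n<N}\big(\|\xi_n\|_2^2+\Delta t\|\zeta_n\|_2^2+\Delta t\|r_n\|_2^2\big).$$

*Proof.* Put $M=\mathbb E_nX_{n+1}$, and note that $A_n=A_n\mathbb E_n$ and $B_n=B_n\mathbb E_n$. Since $\mathbb E_n[\Delta W_nX_{n+1}]=\mathbb E_n[\Delta W_n(X_{n+1}-M)]$, the conditional Cauchy–Schwarz inequality gives

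$$\tfrac{\Delta t}2\|Z_n\|_2^2\le\|X_{n+1}\|_2^2-\|M\|_2^2+\Delta t\|\zeta_n\|_2^2 .$$

Since $\xi_n$ is orthogonal to the range of $A_n$, Young's inequality gives, for small $\Delta t$,

$$\begin{aligned}
\|X_n\|_2^2&\le\big((1+C\Delta t)\|M\|_2+C\Delta t\|Z_n\|_2+\Delta t\|r_n\|_2\big)^2+\|\xi_n\|_2^2\\
&\le(1+C\Delta t)\|M\|_2^2+\tfrac{\Delta t}4\|Z_n\|_2^2+C\Delta t\|r_n\|_2^2+\|\xi_n\|_2^2 .
\end{aligned}$$

Adding the two bounds and using $\|M\|_2\le\|X_{n+1}\|_2$, we obtain

$$\|X_n\|_2^2+\tfrac{\Delta t}4\|Z_n\|_2^2\le(1+C\Delta t)\|X_{n+1}\|_2^2+\|\xi_n\|_2^2+C\Delta t\big(\|\zeta_n\|_2^2+\|r_n\|_2^2\big).$$

The discrete Gronwall inequality finishes the proof. ∎

**Theorem 4.5.** *Let Assumptions 2.1(1) and 4.1 hold, let $\Delta t$ be sufficiently small, and let $u\in U_N$ with $|u|\le R$. For every realization of the samples,*

$$\|J'(u)-\mathbb J_N'(u)\|^2\le C\Big(\Delta t^2+\mathcal E+\Delta t\sum_{n<N}\pi_n(S_n)\Big). \tag{4.13}$$

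*If $u$ is fixed before the samples are drawn, then*

$$\mathbb E\|J'(u)-J_N'(u)\|^2\le C\Big(\Delta t^2+\frac1L+\mathcal E+\Delta t\sum_{n<N}\mathbb E\,\pi_n^L(S_n)\Big). \tag{4.14}$$

*Proof.* **Step 1: the exact gradient.** Let $V$ be given by (4.10) with $\tau=T$, $\phi=k$ and $\chi=h$. Put $\eta=V_y\in C_p^4$. Differentiating the equation for $V$ gives

$$(\partial_t+\mathcal L)\eta=-F,\qquad F:=h'+b_y\eta+\sigma_y\sigma\eta_y,\qquad \eta(T,\cdot)=k'.$$

By Itô's formula, $p_t=\eta(t,y_t)$ and $q_t=(\sigma\eta_y)(t,y_t)$. The equation also shows that $\partial_t\eta$ and $\partial_t\eta_y$ grow at most polynomially. Hence $\eta$, $\eta_y$, $F$ and

$$\Phi:=b_u\eta+\sigma_u\sigma\eta_y\in C_p^3$$

are regular on each grid interval.

Fix $t\in I_n$. Following Talay and Tubaro [11], take $v$ from (4.10) with $\tau=t$, $\phi=\Phi(t,\cdot)$ and $\chi=0$. Summing (4.12), with zero source term, over the steps up to $t$ gives

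$$\mathbb E\Phi(t,\bar Y_t)=\mathbb E\Phi(t,y_t)+O(\Delta t).$$

Write $\Phi_n=\Phi(t_n,\cdot)$. By (4.8) and (4.11),

$$J'(u)(t)=\pi_n(\Phi_n)+j'(u_n)+O(\Delta t),\qquad t\in I_n. \tag{4.15}$$

**Step 2: the backward scheme.** Set $\bar p_n=\eta(t_n,Y_n)$ and $\bar q_n=\sigma(Y_n,u_n)\eta_y(t_n,Y_n)$. Gaussian integration by parts and (4.11) give

$$\mathbb E_n[\Delta W_n\bar p_{n+1}/\Delta t]=\sigma(Y_n,u_n)\,\mathbb E_n\eta_y(t_{n+1},Y_{n+1})=\bar q_n+O(\Delta t).$$

By (4.12), $\bar p_n=\mathbb E_n\bar p_{n+1}+\Delta tf_n(\bar p_n,\bar q_n)+O(\Delta t^2)$. In particular, $\bar p_n=\mathbb E_n\bar p_{n+1}+O(\Delta t)$. Since $f_n$ is affine,

$$\bar p_n=\mathbb E_n[\bar p_{n+1}+\Delta tf_n(\bar p_{n+1},\bar q_n)]+O(\Delta t^2).$$

We apply Lemma 4.4 twice.

- For $(X_n,Z_n)=(\bar p_n-\hat p_n,\ \bar q_n-\hat q_n)$, take $A_n=B_n=\mathbb E_n$, $\xi_n=0$ and $r_n,\zeta_n=O(\Delta t)$.
- For $(X_n,Z_n)=(\hat p_n-P_n^K(Y_n),\ \hat q_n-Q_n^K(Y_n))$, take $A_n=\mathcal P_{0,n}$, $B_n=\mathcal P_{1,n}$, $r_n=0$, $\xi_n=\hat p_n-A_n\hat p_n$ and $\zeta_n=\hat q_n-B_n\hat q_n$.

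It follows that the functions

$$H_n:=|\eta(t_n,\cdot)-P_n^K|^2+|\sigma(\cdot,u_n)\eta_y(t_n,\cdot)-Q_n^K|^2$$

satisfy

$$\Delta t\sum_{n<N}\pi_n(H_n)\le C(\Delta t^2+\mathcal E). \tag{4.16}$$

**Step 3: averaging.** Since $b_u$ and $\sigma_u$ are bounded, $|\Phi_n-\Gamma_n|^2\le C(H_n+S_n)$ pointwise. Jensen's inequality for $\pi_n$, together with (4.15) and (4.16), gives (4.13).

For (4.14), apply Jensen's inequality for $\pi_n^L$ instead. The functions $H_n$ and $\Phi_n$ do not depend on the samples, so

$$\mathbb E\,\pi_n^L(H_n)=\pi_n(H_n),\qquad \mathbb E|\pi_n^L(\Phi_n)-\pi_n(\Phi_n)|^2\le C/L.$$

Combining these with (4.15) and (4.16) completes the proof. ∎

**Remark 4.6.** The bound on $\varepsilon_N$ in [12, Theorem 4.7] follows from (4.13) with $L\ge N^2$, provided that $\|J_N'-\mathbb J_N'\|=O(L^{-1/2})$ along the iterates. In [12] this last step is attributed to the usual Monte Carlo estimate. That estimate does not apply directly, because both $\Gamma_n$ and the iterate depend on the samples being averaged. We neither prove nor use this step. Estimate (4.14) replaces it when fresh samples are drawn, and it measures the simulation error on the sample paths. As in [12], the regression errors remain on the right-hand side, since they depend on the chosen bases.

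**Corollary 4.7.** *Let Assumptions 2.1 and 4.1 hold, and let $\Delta t$ be sufficiently small. Run (4.1) from a deterministic $u^0$, with $L\ge N^2$ fresh paths at each iteration. Suppose that*

$$\mathcal E+\Delta t\sum_{n<N}\mathbb E\,\pi_n^L(S_n)\le C\Delta t^2$$

*uniformly over $u\in U_N$ with $|u|\le R$. Let $\Omega_i$ be the event that $|u^0|,\dots,|u^i|\le R$. Then*

$$\big\|\mathbf 1_{\Omega_i}\big(\|u^{i+1}-u^*\|+|\mu^i-\mu^*|\big)\big\|_2\le C\big(\alpha^{i+1}\|u^0-u^*\|+\Delta t\big).$$

*Proof.* Inequality (4.4) holds with $\epsilon_i:=\|J'(u^i)-J_N'(u^i)\|$ in place of $\varepsilon_N$. Conditioning on the earlier samples and using (4.14) gives $\|\mathbf 1_{\Omega_i}\epsilon_i\|_2\le C\Delta t$. Multiply (4.4) and (4.5) by $\mathbf 1_{\Omega_i}$ and take $L^2(\Omega)$ norms. Since $\Omega_{i+1}\subset\Omega_i$, the numbers $\|\mathbf 1_{\Omega_i}e_i\|_2$ obey the recursion in the proof of Theorem 4.1, with $C\Delta t$ in place of $\varepsilon_N$. The claim follows as it did there. ∎

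## 5 Conclusion

For scalar problems with affine drift, the expected integral state constraint defines a half-space of controls, and temporal discretization perturbs its normal by $O(\Delta t)$. When the cost gradient is Lipschitz and strongly monotone, this gives the control and multiplier estimates of Wang and Liu from one recursion, under weaker hypotheses and at every iteration. For smooth data and bounded controls, one stability lemma bounds both the time discretization and the projection errors of the adjoint equation. The sampling error of the gradient when the same paths are reused throughout the iteration is not estimated here.
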